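# THE SAMPLE COMPLEXITY OF TENSOR DECOMPOSITION WITH β-DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Canonical polyadic decomposition (CPD) under the β-divergence is usually motivated on statistical grounds, but its theory has concentrated on computation. This work asks when the fitted tensor is close to the truth. For Poisson counts whose mean is an arbitrary $I\times\cdots\times I$ tensor of order $N$ and nonnegative rank at most $R$, we determine how many counts the fit needs to have small relative $\ell_1$ error. The answer is $\Theta(I^\gamma)$, with an explicit exponent and no logarithmic gap, for every fixed $\beta>0$, $N\ge2$ and $R\ge1$. The Kullback–Leibler (KL) divergence is the only member of the family with $\gamma=1$. For $R\ge2$, least squares needs $\Theta(I^N)$ counts, as many as the raw data tensor, and $\beta=1/2$ needs $\Theta(I^{N+1})$. When $\beta\le1$ or $R=1$, the lower bound holds for every stationary point, so no initialization, step size or sampling rule can avoid it.

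**Index Terms**— Tensor decomposition, β-divergence, sample complexity, count data, stationary points

## 1. INTRODUCTION

Nonnegative CPD is a standard model for multiway counts, such as messages indexed by sender, receiver and time. It describes $I^N$ entries by $NRI$ parameters, so one hopes to learn it from far fewer counts than there are entries. The model is often fitted under the β-divergence, which includes the KL divergence ($\beta=1$) and least squares ($\beta=2$).

Many algorithms are available for this task. They include majorization-minimization [3, 4], stochastic gradient [5] and second-order [6] methods. Pu, Ibrahim, Fu and Hong [1, 2] combined fiber sampling with mirror descent to handle general β, and studied convergence to stationary points. These works address how to solve the fitting problem. They leave open whether its solutions recover the underlying tensor, and how this depends on β.

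Statistical results cover parts of this question. In a fixed regular parametric model, moving β above one costs a constant factor in efficiency [7]. For $\beta=1$, the classical bracketing theory of maximum likelihood applies [8, 9]. Purpose-built estimators of low-rank probability matrices and tensors are studied in [10–12]. López et al. [13] analyze a shifted Poisson likelihood with intensities in a known interval. Zhou and Zhu [14] prove sharp spectral norm bounds for sparse random tensors in terms of the largest mean. They deduce thresholds for least-squares community recovery and minimax Frobenius rates. These results do not give the sample complexity of the plain β-divergence fit for $\beta\ne1$ when some indices are much more active than others.

In this paper, that sample complexity is determined up to constants for all $\beta>0$, all orders and all fixed ranks. The upper bounds write the loss as an integral over level sets and control each intensity scale separately. The lower bounds use tensors that mix a few very active cells or fibers with a diffuse part. To our knowledge, the thresholds are new for every $\beta\neq1$, even for matrices. The case $\beta=1$ follows from known techniques and is included for completeness.

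## 2. CPD OF COUNT DATA UNDER β-DIVERGENCE

Let $\mathcal M_R$ be the set of tensors

$$M=\sum_{r=1}^RM^{(r)},\qquad M^{(r)}=A_1(:,r)\circ\cdots\circ A_N(:,r),\qquad A_n\in\mathbb R_+^{I\times R}.$$

Put $J=I^N$ and $P=NRI$. We observe independent entries $X_{\boldsymbol i}\sim\mathrm{Poisson}(\Lambda_{\boldsymbol i})$, where $\Lambda\in\mathcal M_R$. The sample size is the expected total count $m=\|\Lambda\|_1$. The fitting problem of [1], with nonnegative factors, is

$$\min_{M\in\mathcal M_R}D(M)=\sum_{\boldsymbol i}d_\beta(X_{\boldsymbol i},M_{\boldsymbol i}),\qquad d_\beta(x,y)=\int_x^y(t-x)\,t^{\beta-2}\,dt.\tag{1}$$

For $\beta\ne1$, $d_\beta(x,y)$ equals $y^\beta/\beta-xy^{\beta-1}/(\beta-1)$ plus a function of $x$. We take $\beta>0$, since otherwise a zero count has infinite loss against every positive value. A minimizer exists because $\mathcal M_R$ is closed [15] and $D$ is lower semicontinuous and coercive. Accuracy is measured on the total variation scale:

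$$\mathrm{err}(M)=\|M-\Lambda\|_1/m .$$

We call $M$ *stationary* if $D(M)<\infty$ and it has factors with the following properties:

- The partial derivative of $D$ vanishes at every positive factor entry.
- If $\beta>1$, every zero factor entry is a local minimizer of $D$ in that single variable.

All local minimizers are stationary. For $\beta\le2$, so are all Karush–Kuhn–Tucker points, since $D$ is convex in each entry when $1\le\beta\le2$. The first property gives, for every $r$ and every slice $\{\boldsymbol i:i_n=i\}$,

$$\sum_{\rm slice}M^{\beta-1}M^{(r)}=\sum_{\rm slice}XM^{\beta-2}M^{(r)},\tag{2}$$

where both sums run over the cells with $M^{(r)}>0$.

**Notation.** Products, powers and $\ell_p$ norms of tensors are entrywise, and $Y(B)=\sum_{\boldsymbol i\in B}Y_{\boldsymbol i}$. For $\beta>1$, put $p=\beta/(\beta-1)$. The positive constants $c,C$ depend only on $N,R,\beta$ and may change between lines. "Whp" means with probability tending to one as $I\to\infty$.

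## 3. SAMPLE COMPLEXITY

### 3.1. Main Results

Fix $N\ge2$, $R\ge1$ and $\beta>0$, and define $\gamma$ by Table 1.

**Table 1.** The exponent $\gamma$.

| β | $R=1$ | $R\ge2$ |
|---|---|---|
| $0<\beta\le1$ | $1+N(1-\beta)/\beta$ | $1+N(1-\beta)/\beta$ |
| $1\le\beta\le2$ | $1+(N-1)(\beta-1)/\beta$ | $1+(N-1)(\beta-1)$ |
| $\beta\ge2$ | $1+(N-1)(\beta-1)/\beta$ | $N(\beta-1)$ |

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $K=K(N,R,\beta,\varepsilon)$ such that the following holds for all $I\ge K$. If $\Lambda\in\mathcal M_R$ and $m\ge KI^\gamma$, then with probability at least $1-\varepsilon$, every minimizer of (1) has error at most $\varepsilon$.*

**Theorem 2.** *There are $c,\varepsilon_0>0$ such that, for all large $I$, some $\Lambda\in\mathcal M_R$ with $m\ge cI^\gamma$ has the following property. With probability at least $0.9$, every minimizer of (1) has error at least $\varepsilon_0$. If $\beta\le1$ or $R=1$, this holds simultaneously for all stationary points.*

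**Remark 1** (Choice of β)**.** *Only $\beta=1$ has $\gamma=1$. The raw data satisfy $\mathbb E\,\mathrm{err}(X)\le\sqrt{J/m}$, which corresponds to exponent $N$. For $R\ge2$, the low-rank fit has a smaller exponent than the raw data exactly when $N/(2N-1)<\beta<2$. For example, with $N=3$ and $R\ge2$, the values $\beta=\frac12,1,\frac32,2,3$ require on the order of $I^4,I,I^2,I^3,I^6$ counts, respectively.*

**Remark 2** (Scope)**.** *The theorems concern the worst case over $\Lambda$. Particular tensors can be easier, and Theorem 1 makes no claim about running time. For $\beta>1$ and $R\geq2$, the lower bound is proved for global minimizers only.*

Most cases of Theorem 1 follow from the next lemma. Define

$$\Delta(Y,Y')=\sum_{\boldsymbol i}\delta(Y_{\boldsymbol i},Y'_{\boldsymbol i}),\qquad \delta(x,y)=(x-y)^2(x+y)^{\beta-2},\quad\delta(0,0)=0.$$

For $\beta>1$ we have $c\delta\le d_\beta\le C\delta$. Indeed, both functions are homogeneous of degree β and continuous on the segment $x+y=1$. On that segment they vanish only at $x=y$, and there exactly to second order.

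**Lemma 1.** *Let $\beta\ne1$. There is a random variable $\Xi\ge0$ such that*

$$D(M)-D(\Lambda)\ge c\,\Delta(\Lambda,M)-\Xi\qquad\text{for all }M\in\mathcal M_R,$$

*and $\mathbb E\,\Xi\le C\Psi$, where*

$$\Psi=\begin{cases}P^\beta J^{1-\beta},&\beta<1,\\ P^{2-\beta}m^{\beta-1}+P\log^\beta J,&1<\beta<2,\\ m+m^{\beta-1},&\beta\ge2.\end{cases}$$

The lemma controls every model that fits at least as well as $\Lambda$. It therefore also applies under any additional factor constraints that the truth satisfies.

### 3.2. Level Sets and Boxes

We need two deviation bounds. The first uses symmetrization with an offset, as in [16].

Let $\mathcal C$ consist of the empty set and all sets of cells of the form $\{M>\Lambda\}$, $\{M<\Lambda\}$ or $\{M>1\}$ with $M\in\mathcal M_R$. For a deterministic set $S\subseteq\{\Lambda>0\}$ and $a>0$, put

$$Z_S(a)=\max_{B\in\mathcal C}\big\{|(X-\Lambda)(B\cap S)|-a\Lambda(B\cap S)\big\},\qquad G_S=\int_0^1Z_S(a)\,da.$$

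The function $Z_S$ is nonnegative and nonincreasing.

**Lemma 2.** *Let $\kappa=\sum_{S}\min\{1,\Lambda_{\boldsymbol i}\}$ and $g(k)=\min\{k,\log^2(2+k)\}$.*

*(i) For $0<a\le1$, $\ \mathbb EZ_S(a)\le Ca^{-1}P\log(2+\kappa/P)$.*

*(ii) Suppose $\Lambda(S)\le kPu$ with $k>0$ and $u\ge1$. Suppose also that either $u=1$ or $\Lambda\ge u$ on $S$. Then $\mathbb EG_S\le CPg(k)$.*

*Proof.* (i) Warren's theorem, in the form given in [17], states that $k\ge P$ real polynomials of degree at most $N$ in $P$ variables have at most $(8eNk/P)^P$ sign patterns. Hence, for every $k$, the family $\mathcal C$ cuts out at most $\exp(CP\log(2+k/P))$ subsets of any $k$ cells.

Let $X'$ be an independent copy of $X$, and put $Q=X+X'$. On any set of cells, the totals of both $X-(1+a)X'$ and $(1-a)X'-X$ are at most $\frac32(|X-X'|-\frac a3Q)$, with $X,X',Q$ read as totals. Jensen's inequality gives

$$\mathbb EZ_S(a)\le\tfrac32\,\mathbb E\max_{B\in\mathcal C}\big\{|(X-X')(B\cap S)|-\tfrac a3Q(B\cap S)\big\}.$$

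Given $Q$, the variable $(X-X')(B\cap S)$ is a sum of $Q(B\cap S)$ independent signs. The expression in braces therefore has exponential moment at most $2$ at parameter $2a/3$. It depends only on $B\cap S\cap\operatorname{supp}Q$. Its conditional expected maximum is thus at most

$$Ca^{-1}P\log(2+|S\cap\operatorname{supp}Q|/P).$$

Now use concavity and $\mathbb E|S\cap\operatorname{supp}Q|\le2\kappa$.

(ii) In both cases $\kappa\le kP$. With $\xi=X-\Lambda$,

$$Z_S(a)\le\sum_S(|\xi_{\boldsymbol i}|-a\Lambda_{\boldsymbol i})_+.\tag{3}$$

Each summand integrates over $a\in[0,1]$ to at most $\min\{|\xi_{\boldsymbol i}|,\xi_{\boldsymbol i}^2/(2\Lambda_{\boldsymbol i})\}$. So $\mathbb EG_S\le2\kappa\le2kP$.

It remains to prove the logarithmic bound for $k\ge1$. Put $a_0=(ku)^{-1/2}$ and $a_1=\min\{1,(k/u)^{1/2}\}$, and split the integral into three parts.

- On $[0,a_0]$, use $Z_S(a)\le Z_S(a_0)+a_0\Lambda(S)$. The expected contribution is at most $CP\log(2+k)$.
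- On $[a_0,a_1]$, part (i) and $a_1/a_0\le k$ give $CP\log^2(2+k)$.
- If $a_1<1$, then $u>1$, so $|S|\le kP$ and $\mathbb E\xi_{\boldsymbol i}^4\le4\Lambda_{\boldsymbol i}^2$ on $S$. Bound each summand of (3) by $\xi_{\boldsymbol i}^4/(a\Lambda_{\boldsymbol i})^3$. Then $[a_1,1]$ contributes at most $2|S|/(a_1^2u)\le2P$. ∎

The second bound is a discrepancy estimate of the kind used for sparse random graphs and tensors [14, 18].

**Lemma 3.** *Let $X$ be any array of independent Poisson variables with mean $\Lambda$, order at most $N$ and side $I$. Fix $a\in(0,1]$. With probability at least $1-2/I$, every nonnegative rank-one $W$ satisfies*

$$|\langle X-\Lambda,W\rangle|\le a\langle\Lambda,W\rangle+Ca^{-1}I\|W\|_\infty.\tag{4}$$

*If $\beta>1$, then on the same event*

$$|\langle X-\Lambda,W\rangle|\le a\langle\Lambda,W\rangle+Ca^{-1}I^{1/\beta}\|W\|_p.\tag{5}$$

*Proof.* Let $\varphi(s)=s\log(eI/s)$, which increases on $[0,I]$. For a box $B=\prod_nB_n$, Bernstein's inequality gives $|(X-\Lambda)(B)|\le a\Lambda(B)+Ct/a$, except with probability $2e^{-t}$. Take $t=2\sum_n\varphi(|B_n|)$. Since

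$$\sum_{s=1}^I\binom Ise^{-2\varphi(s)}\le\sum_{s=1}^I\Big(\frac s{eI}\Big)^s\le\frac1I,$$

the inequality holds for all boxes with the stated probability.

Now let $W=\circ_nw_n$ with $0\le w_n\le1$. Then $W$ is the integral of the indicator of $\prod_n\{w_n>t_n\}$ over $t_n\in[0,1]$. The additive error is therefore at most

$$Ca^{-1}\sum_n\int_0^1\varphi(|\{w_n>t\}|)\,dt.$$

Each integral is at most $I$. If $\|w_n\|_p=1$, then $|\{w_n>t\}|\le\min\{I,t^{-p}\}$, and the integral is at most $CI^{1-1/p}=CI^{1/\beta}$. Rescaling gives (4) and (5). ∎

### 3.3. Error Analysis

*Proof of Lemma 1.* First let $\beta\ge2$. In one cell, with $\xi=X-\Lambda$,

$$d_\beta(X,M)-d_\beta(X,\Lambda)\ge2c\,\delta(\Lambda,M)-|\xi|\,|M-\Lambda|(\Lambda+M)^{\beta-2}.$$

The right side is at least $c\delta$ unless $|M-\Lambda|\le|\xi|/c$. So it is always at least $c\delta-C\xi^2(\Lambda+|\xi|)^{\beta-2}$. By the Poisson moment bound $\mathbb E|\xi|^\beta\le C(\Lambda+\Lambda^{\beta/2})$, the last term has mean at most $C(\Lambda+\Lambda^{\beta-1})$. Summing over cells proves this case.

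Now let $\beta<2$. We integrate over thresholds, as in the mixture representation of Bregman losses [19]. A cell with $\Lambda=0$ contributes exactly $\delta/\beta$, so we restrict attention to $\{\Lambda>0\}$.

Put $B_s=\{M>s\Lambda\}$ for $s>1$ and $B_s=\{M<s\Lambda\}$ for $s<1$. These sets lie in $\mathcal C$, because $M/s\in\mathcal M_R$. Substituting $t=s\Lambda_{\boldsymbol i}$ in (1), the loss difference is

$$\int_0^\infty s^{\beta-2}\sum_{B_s}\Lambda^{\beta-1}\operatorname{sgn}(s-1)(s\Lambda-X)\,ds.$$

Write $\operatorname{sgn}(s-1)(s\Lambda-X)=\omega(s)\Lambda-e_s$, where $\omega(s)=\frac12\min\{s,|s-1|\}$. The first term contributes

$$\sum\Lambda^\beta\Big|\int_1^{M/\Lambda}\omega(s)s^{\beta-2}ds\Big|\ge c\,\Delta(\Lambda,M).$$

To see this, note that as a function of $z=M/\Lambda$, the absolute integral is positive for $z\ne1$, quadratic near $z=1$, and of order $z^\beta$ at infinity.

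It remains to bound the contribution of $e_s$ from above, uniformly in $M$. For any $S$,

$$e_s(B_s\cap S)\le\begin{cases}Z_S(|s-1|/2),&s\ge1/2,\\2sZ_S(1/4),&s<1/2.\end{cases}\tag{6}$$

The first line follows from the definition of $Z_S$. The second follows from $e_s=\frac32s\Lambda-X\le2s(\frac34\Lambda-X)$. Against $s^{\beta-2}ds$, the right side of (6) integrates to at most $CG_S$ over $(0,4]$. If $\beta<1$, it does so over $(0,\infty)$.

Put $S_u=\{0<\Lambda<u\}$ if $\beta<1$, and $S_u=\{\Lambda>u\}$ if $\beta>1$. Then

$$\Lambda_{\boldsymbol i}^{\beta-1}=|\beta-1|\int_0^\infty\mathbf 1\{\boldsymbol i\in S_u\}\,u^{\beta-2}du.$$

So, over the above ranges of $s$, the contribution of $e_s$ is at most $C\int_0^\infty G_{S_u}u^{\beta-2}du$.

If $\beta<1$, then $\Lambda(S_u)\le Ju$. Apply Lemma 2(ii) with $k=Ju/P$ and with $1$ in place of $u$. The expectation is at most

$$CP(P/J)^{\beta-1}\int_0^\infty g(k)k^{\beta-2}dk\le CP^\beta J^{1-\beta}.$$

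If $1<\beta<2$, apply it with $k=m/(Pu)$ and with $\max\{u,1\}$ in place of $u$. The expectation is at most

$$CP(m/P)^{\beta-1}\int_0^\infty g(k)k^{-\beta}dk\le CP^{2-\beta}m^{\beta-1}.$$

Only the range $s>4$ for $1<\beta<2$ is left. Returning to the variable $t=s\Lambda_{\boldsymbol i}$, its contribution is at most

$$\int_0^\infty t^{\beta-2}\sum_{\boldsymbol i:\,0<4\Lambda_{\boldsymbol i}<t<M_{\boldsymbol i}}(X_{\boldsymbol i}-t/2)\,dt.$$

Let $T_t=\{0<\Lambda<t/4\}$. The inner sum is at most $Z_{T_t}(1)$, whose mean is at most $CP\log J$. It is also at most $\sum_{T_t}2^{X_{\boldsymbol i}-t/2}$, whose mean is at most $Je^{-t/11}$. Use the first bound for $t\le11\log J$ and the second for larger $t$. The total is at most $CP\log^\beta J$ in expectation. ∎

*Proof of Theorem 1.* There are three cases.

**Case 1: $\beta<1$, or $\beta>1$ and $R\ge2$.** For nonnegative arrays with $k$ cells, the Cauchy–Schwarz and Hölder inequalities give

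$$\begin{aligned}\|Y-Y'\|_1^2&\le\Delta(Y,Y')\max\{1,k^{\beta-1}\}\,\|Y+Y'\|_1^{2-\beta}&&(\beta\le2),\\ \|Y-Y'\|_1^\beta&\le\Delta(Y,Y')\,k^{\beta-1}&&(\beta\ge2).\end{aligned}\tag{7}$$

If $\mathrm{err}(M)\ge\varepsilon$, then $\|M+\Lambda\|_1\le3\|M-\Lambda\|_1/\varepsilon$. So (7) yields

$$\Delta(\Lambda,M)\ge c_\varepsilon m^\beta\min\{1,J^{1-\beta}\}.$$

By Lemma 1 and Markov's inequality, with probability at least $1-\varepsilon$ all minimizers satisfy $\Delta(\Lambda,M)\le C\Psi/\varepsilon$. These two bounds are incompatible when $m\ge KI^\gamma$ and $K$ is large. For $1<\beta<2$, the term $P\log^\beta J$ is of lower order because $\gamma>1$.

**Case 2: $\beta=1$.** This is the bracketing argument of [8, 9]. Put $\lambda=\Lambda/m$. When $X\ne0$, a minimizer has the form $\|X\|_1q$, where $q\in\mathcal M_R$ has mass one and $\prod(q/\lambda)^X\ge1$.

Scale the factors of $q$ so that all columns have $\ell_1$ norm at most one. Round their entries up to multiples of $\eta/I$, where $\eta\le1$. This gives a tensor $U\ge q$ with $\|U-q\|_1\le C\eta$, from a fixed list of at most $(3e/\eta)^P$ tensors.

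If $\|q-\lambda\|_1\ge\varepsilon/2$, then for small enough $\eta=\eta(\varepsilon)$,

$$\sum\sqrt{U\lambda}\le1-\varepsilon^2/32+\sqrt{C\eta}\le1-\varepsilon^2/64.$$

For each such $U$,

$$\mathbb P\Big\{\prod(U/\lambda)^X\ge1\Big\}\le\mathbb E\prod(U/\lambda)^{X/2}=e^{m(\sum\sqrt{U\lambda}-1)}\le e^{-m\varepsilon^2/64}.$$

A union bound and Chebyshev's inequality for $\|X\|_1$ finish this case.

**Case 3: $\beta>1$ and $R=1$.** Write $\Lambda=m\,\circ_n\lambda_n$ with probability vectors $\lambda_n$. Write $M=y\,\circ_na_n$ with $\|a_n\|_\beta=1$. Put $w_n=a_n^{\beta-1}$ and $W=\circ_nw_n$, so that $\|w_n\|_p=1$. Minimizing $D$ amounts to maximizing $\langle X,W\rangle$ and setting $y=\langle X,W\rangle$.

Apply Lemma 3 with $a=K^{-1/2}$. Since $\|\Lambda\|_\beta\ge mI^{-N/p}\ge KI^{1/\beta}$, (5) gives $|\langle X-\Lambda,W\rangle|\le Ca\|\Lambda\|_\beta$ for all such $W$. At a minimizer, both $y$ and $\langle\Lambda,W\rangle$ therefore equal $(1+O(a))\|\Lambda\|_\beta$. By Hölder's inequality, $\langle\lambda_n,w_n\rangle=(1+O(a))\|\lambda_n\|_\beta$ for every $n$. Hence

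$$m_n:=m\prod_{l\ne n}\langle\lambda_l,w_l\rangle\ge KI/2.$$

Let $z_n$ be the contraction of $X$ with all $w_l$, $l\ne n$. Optimality in mode $n$ gives $ya_n=z_n$. Apply (4) twice, replacing $w_n$ by the indicator of $\{z_n>m_n\lambda_n\}$ and by that of its complement. This gives

$$\|z_n-m_n\lambda_n\|_1\le am_n+CI/a\le Cam_n.$$

Finally, $M=y^{1-N}\circ_nz_n$ and

$$y^{1-N}\prod_nm_n=m\,(\langle\Lambda,W\rangle/y)^{N-1}=(1+O(a))m.$$

Thus $\mathrm{err}(M)\le CK^{-1/2}$. ∎

## 4. HARD INSTANCES

This section proves Theorem 2. Each construction for $\beta\ne1$ has a large constant $\theta$ or a small constant $\eta$, fixed before $I\to\infty$. Within the arguments, $c$ and $C$ do not depend on $\theta$ or $\eta$.

### 4.1. All Stationary Points for $\beta\le1$

For $\beta=1$, let $\Lambda$ be constant with $m=I$. Whp at least a third of the mode-1 slices contain no count. By (2), every stationary $M$ vanishes on these slices, so $\mathrm{err}(M)\ge1/3$.

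For $\beta<1$, put $\alpha=(1-\beta)/\beta$, $T=[I]\setminus[R]$ and $L=|T|$. Define $t,\eta,h$ by

$$Lt^\beta=\theta,\qquad\eta^{N\alpha}=\theta^{-1/\beta},\qquad h(Lt)^N=\eta L,$$

and let

$$\Lambda=h\sum_{j<R}e_j^{\circ N}+h\,(e_R+t\mathbf 1_T)^{\circ N}.$$

Since $Lt=\theta^{1/\beta}L^{-\alpha}\to0$, we have $m\sim Rh$, which is of order $I^{1+N\alpha}=I^\gamma$. Put $\Phi=\theta^{N-1}h^\beta$.

The support of $\Lambda$ consists of $R-1$ isolated diagonal cells and $2^N$ blocks. Each block is obtained by choosing $\{R\}$ or $T$ in every mode. Whp each of these cells and blocks holds at most twice its expected count, and (4) holds with $a=1/2$. We work on this event.

**Step 1: a rank-one comparison tensor.** Let $U=\Phi^{1/\beta}\circ_nv_n$, where $v_n^\beta$ equals

- $1$ on $[R]$;
- $1/(\eta L)$ on the mode-$n$ indices used by counts in $T^N$, of which there are at most $2\eta L$;
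- $1/L$ elsewhere.

Then $\sum U^\beta\le(R+3)^N\Phi$. A block with $k<N$ modes in $T$ contributes to $\sum XU^{\beta-1}$ at most

$$2h(Lt)^k(\Phi L^{-k})^{-\alpha}=2h\theta^{k/\beta}\Phi^{-\alpha}\le2\Phi.$$

The isolated cells obey the same bound with $k=0$. The block $T^N$ contributes at most $2\Phi\theta^{1/\beta}\eta^{N\alpha}=2\Phi$. Thus $\sum XU^{\beta-1}\le C\Phi$.

**Step 2: a bound for every stationary point.** We claim that every stationary $M$ satisfies

$$\sum M^\beta=\sum XM^{\beta-1}\le C\Phi.\tag{8}$$

Fix $r$ with $M^{(r)}\ne0$. On its support, define the measures $\nu=XM^{\beta-2}M^{(r)}$ and $\nu'=M^{\beta-1}M^{(r)}$. By (2), they have the same marginals and hence the same total mass $z>0$. The function $f=\log(M^{(r)}/U)$ is a sum of functions of one index each. It therefore has the same mean $\bar f$ under $\nu/z$ and $\nu'/z$.

Since $M\ge M^{(r)}$ and $\beta<1$, we have $\nu e^{(1-\beta)f}\le XU^{\beta-1}$ and $\nu'e^{-\beta f}\le U^\beta$. Jensen's inequality gives

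$$ze^{(1-\beta)\bar f}\le\sum XU^{\beta-1},\qquad ze^{-\beta\bar f}\le\sum U^\beta.$$

One of the two exponents is nonnegative, so $z\le C\Phi$. Summing over $r$ proves (8).

**Step 3: an accurate stationary point is too small on one block.** Suppose $M$ is stationary and $\|M-\Lambda\|_1<h/(2R)$. Then $M(j,\dots,j)\in[h/2,2h]$ for all $j\le R$.

For each $j<R$, choose a component with value at least $h/(2R)$ at $(j,\dots,j)$. These components are distinct. Otherwise one of them would be at least $h/(2R)$ at $(j,j',\dots,j')$ or at $(j',j,\dots,j)$ for some $j\ne j'$, and $\Lambda=0$ in those cells.

On each slice through $(j,\dots,j)$ with $j<R$, all counts lie in that cell. Summing (2) over $r$ shows that $\sum M^\beta\le Ch^\beta$ on the slice. The same bound then holds on every fiber through the cell. The chosen component has rank one and is of order $h$ at the cell, so over the whole tensor it satisfies

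$$\sum(M^{(r)})^\beta\le Ch^\beta=C\Phi\theta^{1-N}.$$

One component $\circ_na_n$ remains. Put $x_n=a_n(R)^\beta$ and $y_n=\sum_{i\in T}a_n(i)^\beta$. Then $\prod_nx_n\le(2h)^\beta$, and $\prod_ny_n\le C\Phi$ by (8). Hence

$$\prod_n\Big(x_n\prod_{l\ne n}y_l\Big)\le Ch^\beta\Phi^{N-1}=C\Phi^N\theta^{1-N}.$$

Choose $n$ giving the smallest factor on the left. Let $F$ be the block with $\{R\}$ in mode $n$ and $T$ in the other modes. Since $(N-1)/N\ge1/2$, every component satisfies $\sum_F(M^{(r)})^\beta\le C\Phi\theta^{-1/2}$.

**Step 4: contradiction.** In each mode $l\ne n$, delete the indices of $T$ at which some $A_l(i,r)^\beta$ exceeds $2R$ times its average over $T$. At least $L/2$ indices remain in each mode. On the resulting box $B\subseteq F$,

$$M^\beta\le C\Phi\theta^{-1/2}L^{1-N}.$$

Also, $\Lambda(B)\ge c\,h(Lt)^{N-1}=c\,\Phi^{1/\beta}L^{-(N-1)\alpha}$, and this grows faster than $I$. So (4) gives $X(B)\ge\Lambda(B)/4$. It follows that

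$$\sum_BXM^{\beta-1}\ge c\,\Phi\,\theta^{\alpha/2}.$$

For large $\theta$ this contradicts (8). Every stationary point therefore has error at least $1/(3R^2)$. ∎

### 4.2. All Stationary Points for $\beta>1$ and $R=1$

Put $s=(\theta I)^{1/\beta}=o(I)$. Let $b_1=\mathbf 1$ and $b_n=(s,1,\dots,1)$ for $n\ge2$. Take

$$\Lambda=\mu\,\circ_nb_n,\qquad\mu=h/s^{N-1},$$

where the constant $h$ is chosen below, independently of $\theta$. Then $m\sim\mu I^N$ is of order $I^\gamma$.

Let $X^{[n]}$ be the Poisson array obtained by summing $X$ over mode $n$. Whp Lemma 3 holds with $a=1/2$ for $X$ and for all $X^{[n]}$. Whp the set $Q=\{i:X(i,1,\dots,1)=0\}$ also has at least $e^{-h}I/2$ elements.

Suppose $M$ is stationary and $\mathrm{err}(M)\le\varepsilon_0:=e^{-h}/13$. Write $M=y\,\circ_na_n$ with $\|a_n\|_1=I$. Comparing masses and marginals gives, for large $I$,

$$\mu/2\le y\le2\mu,\qquad\|a_n-\mathbf 1\|_1\le3\varepsilon_0I.\tag{9}$$

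Put $w_n=a_n^{\beta-1}$ and $S_n=\|a_n\|_\beta^\beta\ge I$. Let $z_n$ be the contraction of $X$ with all $w_l$, $l\ne n$. The derivative of $D$ in a positive entry $a_n(i)$ has the sign of $ya_n(i)\prod_{l\ne n}S_l-z_n(i)$. Stationarity therefore gives, at positive and zero entries alike,

$$y\,a_n(i)\prod_{l\ne n}S_l=z_n(i).\tag{10}$$

**Step 1: normalization.** Summing (10) over $i$ gives

$$yI\prod_{l\ne n}S_l=\langle X^{[n]},\circ_{l\ne n}w_l\rangle.$$

Apply (5) to the right side. Since $S_l\ge I$, and $\mu I^{(N-1)/\beta}$ is a positive constant, the additive error satisfies

$$CI^{1/\beta}\prod_{l\ne n}S_l^{1/p}=o\Big(\mu I\prod_{l\ne n}S_l\Big).\tag{11}$$

So $\prod_{l\ne n}\langle b_l,w_l\rangle/S_l\in[c,C]$ for every $n$. Taken together, these $N$ relations imply

$$cS_l\le\langle b_l,w_l\rangle\le CS_l\qquad\text{for every }l.\tag{12}$$

**Step 2: the fit retains the large coordinates.** Hölder's inequality gives $\langle\mathbf 1,w_l\rangle\le(I/S_l)^{1/\beta}S_l$. By (12), either $S_l\le CI$, or $l\ge2$ and $S_l\le Cs\,w_l(1)$.

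In the first case put $B_l=\{a_l\ge1/2\}$, which has at least $I/2$ elements by (9). Otherwise put $B_l=\{1\}$. In both cases $b_l(B_l)\min_{B_l}w_l\ge cS_l$.

Fix $n\ge2$. The box $B$ with $\{1\}$ in mode $n$ and $B_l$ in the other modes has $\Lambda(B)\ge hI/2$. Choose $h$ so large that (4) then implies $X(B)\ge\Lambda(B)/4$. This gives $z_n(1)\ge c\mu s\prod_{l\ne n}S_l$. By (10), $a_n(1)\ge cs$, and so $S_n\ge c\theta I$. Consequently

$$\langle\mathbf 1,w_n\rangle\le C\theta^{-1/\beta}S_n\qquad(n\ge2).\tag{13}$$

**Step 3: contradiction.** Every count in a slice $i_1\in Q$ has $i_n\ne1$ for some $n\ge2$. For each such $n$, apply (5) to $X^{[1]}$ and $\circ_{l\ge2}w_l$, with $w_n(1)$ replaced by zero. Using (11)–(13) and summing over $n$,

$$\sum_{i\in Q}z_1(i)\le(C\theta^{-1/\beta}+o(1))\,\mu I\prod_{l\ge2}S_l.$$

For large $\theta$, (10) now gives $a_1(Q)\le e^{-h}I/4$. Hence $\|a_1-\mathbf 1\|_1\ge e^{-h}I/4$, which contradicts (9). ∎

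### 4.3. Higher Rank with $1<\beta\le2$

In this instance the minimizer spends its whole rank on the noise of $R$ active fibers.

Put $L=2\lfloor I/4\rfloor$, and let $T$ be a set of $L$ indices disjoint from $[L]$. Define

$$\mathcal H=[L]\times[R]\times\{1\}^{N-2},\qquad h=\eta L^{(N-1)(\beta-1)}.$$

Let $\Lambda$ equal $h$ on $\mathcal H$, $hL^{1-N}$ on $T^N$, and zero elsewhere. Then $\Lambda\in\mathcal M_2$, and $m=(R+1)hL$ is of order $I^\gamma$. Put

$$\Phi=\sum_{T^N}\Lambda^\beta=\eta Lh^{\beta-1},$$

which grows faster than $I$.

Regard $X_{\mathcal H}$ as an $L\times R$ matrix. Whp $X(\mathcal H)\le2RhL$, and

$$\|X_{\mathcal H}v\|_1\ge cL\sqrt h\qquad\text{for all }v\in\mathbb R^R\text{ with }\|v\|_1=1.\tag{14}$$

To prove (14), pair the rows, and let $\zeta_i$ be the difference within pair $i$ divided by $\sqrt h$. Its entries are independent and centered, with variance $2$ and bounded fourth moments. Hölder's inequality gives $\mathbb E|\langle\zeta_i,v\rangle|\ge c$. The average of $|\langle\zeta_i,v\rangle|$ over $i$ has variance $O(1/L)$, and whp it is $C$-Lipschitz in $v$. Chebyshev's inequality on a fixed finite net gives (14).

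Let $M$ be a minimizer. The tensor $X\mathbf 1_{\mathcal H}$ is a sum of $R$ fibers, so it is feasible. Comparing objectives,

$$\sum_{\mathcal H}d_\beta(X,M)+\frac1\beta\sum_{\mathcal H^c}M^\beta\le\frac1{\beta-1}\sum_{T^N}XM^{\beta-1}\le C\Phi^{1/\beta}\Big(\sum_{T^N}M^\beta\Big)^{1/p}.$$

The last step holds whp. It uses $M^{\beta-1}\le\sum_r(M^{(r)})^{\beta-1}$, then (5) with $a=1$, and then Hölder's inequality. It follows that both terms on the left are at most $C\Phi$.

Suppose $\|M-\Lambda\|_1\le hL/2$. Then (7) gives

$$\|X_{\mathcal H}-M_{\mathcal H}\|_1\le C\sqrt{\Phi Lh^{2-\beta}}=CL\sqrt{\eta h}.\tag{15}$$

Put $f_j=M(:,j,1,\dots,1)$ for $j\in[R]$. Let $f_0$ be the sum of the mode-1 fibers of $M$ indexed by $T^{N-1}$. By our supposition, $f_0$ has mass at least $hL/2$ on $T$ and at most $hL/2$ on $[L]$.

These $R+1$ vectors lie in the column space of $A_1$, and $f_0\ne0$. So $v_0f_0=\sum_{j=1}^Rv_jf_j$ for some scalar $v_0$ and some $v\in\mathbb R^R$ with $\|v\|_1=1$. On the rows in $T$, Hölder's inequality gives, for $j\geq1$,

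$$\|f_j|_T\|_1\le CL^{1/p}\Phi^{1/\beta}=C\eta^{1/\beta}Lh^{1/p}\le CL\sqrt{\eta h}.$$

Therefore

$$\|M_{\mathcal H}v\|_1=|v_0|\,\|f_0|_{[L]}\|_1\le|v_0|\,\|f_0|_T\|_1\le CL\sqrt{\eta h}.$$

Together with (15), this contradicts (14) for small $\eta$. Every minimizer thus has error at least $1/(2R+2)$. ∎

### 4.4. Higher Rank with $\beta>2$

Put $L=\lfloor(I-R)/2\rfloor$, and choose disjoint sets $T_+,T_-$ of $L$ indices outside $[R]$. Let $E_n=[R]$ for $n\le2$ and $E_n=\{1\}$ for $n>2$. Call $\mathcal H=\prod_nE_n$ the core. Define

$$U=\mu\,\circ_n(L\mathbf 1_{E_n}+\mathbf 1_{T_+\cup T_-}),\qquad\Lambda=U+\mu\mathbf 1_{T_+^N},\qquad\mu=\eta L^{N(\beta-2)}.$$

Then $\Lambda\in\mathcal M_2$. The core intensity is $h=\mu L^N=\eta L^{N(\beta-1)}$, and $h\le m\le Ch$. Since $\mu$ grows polynomially, whp $U/2\le X\le4U$ in every cell.

**Step 1: a weighted error bound.** Put $\|Y\|_U^2=\sum U^{\beta-2}Y^2$. Let $\pi$ map each cell to the core by replacing every index outside $E_n$ with $1$. Define

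$$M^0_{\boldsymbol i}=U_{\boldsymbol i}X_{\pi(\boldsymbol i)}/h.$$

Splitting by the first coordinate of $\pi(\boldsymbol i)$ shows that $M^0\in\mathcal M_R$. It agrees with $X$ on the core, and whp $M^0\le4U$.

In the support of $U$, at most $CL^k$ cells have exactly $k$ indices in $T_+\cup T_-$, and on them $U=hL^{-k}$. Since $U\le h$,

$$\mathbb E\|(X-\Lambda)_{\mathcal H^c}\|_U^2+\mathbb E\|(M^0-U)_{\mathcal H^c}\|_U^2\le3\sum_{\mathcal H^c}U^{\beta-1}\le Ch^{\beta-1}L^{2-\beta}=o(h^{\beta-1}).$$

Also $\|\Lambda-U\|_U^2=\eta h^{\beta-1}$. Using $c\delta\le d_\beta\le C\delta$, we find that whp every minimizer $M$ satisfies

$$c\|X-M\|_U^2\le D(M)\le D(M^0)\le C\|X-M^0\|_U^2\le C\eta h^{\beta-1}.$$

In particular,

$$\|M_{\mathcal H}-X_{\mathcal H}\|_F^2\le C\eta h,\qquad\|(M-\Lambda)_{\mathcal H^c}\|_U^2\le C\eta h^{\beta-1}.\tag{16}$$

**Step 2: the fitted core is invertible.** As an $R\times R$ matrix, $X_{\mathcal H}/\sqrt h=\sqrt h\,\mathbf 1\mathbf 1^T+\Gamma$, where $\Gamma$ converges in law to a standard Gaussian matrix. Rotate $\mathbf 1$ onto the first axis. The $(1,1)$ entry then diverges, and all other entries are tight. The lower $(R-1)\times(R-1)$ block converges in law to an almost surely invertible matrix.

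By block inversion, $\|X_{\mathcal H}^{-1}\|_{\rm op}\le C/\sqrt h$ with probability at least $0.95$ for large $I$. For small $\eta$, (16) gives $\|M_{\mathcal H}^{-1}\|_{\rm op}\le C/\sqrt h$ as well.

**Step 3: the diffuse component is lost.** Put $\sigma=\mathbf 1_{T_+}-\mathbf 1_{T_-}$. For $j\in[R]$, define

$$u_j=\langle M,\sigma\circ e_j\circ e_1^{\circ(N-2)}\rangle,\qquad v_j=\langle M,e_j\circ\sigma^{\circ(N-1)}\rangle,\qquad z=\langle M,\sigma^{\circ N}\rangle.$$

With $\Lambda$ in place of $M$, these quantities equal $0$, $0$ and $h$. The Cauchy–Schwarz inequality and (16) therefore give

$$\|u\|_2^2\le C\eta hL^{\beta-1},\qquad\|v\|_2^2\le C\eta hL^{(N-1)(\beta-1)}.$$

The matrix

$$\begin{pmatrix}M_{\mathcal H}&v\\u^T&z\end{pmatrix}$$

is obtained from the mode-1 unfolding of $M$ by linear maps on its rows and columns. It has size $R+1$ and rank at most $R$, so its Schur complement vanishes. Thus

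$$|z|=|u^TM_{\mathcal H}^{-1}v|\le C\eta\sqrt h\,L^{N(\beta-1)/2}=C\sqrt\eta\,h.$$

For small $\eta$, we get $\|M-\Lambda\|_1\ge|z-h|\ge h/2\ge cm$. This completes the proof of Theorem 2. ∎

## 5. CONCLUSION

The number of Poisson counts needed by β-divergence CPD has been determined up to constants, for every $\beta>0$, order and fixed rank. In the worst case, any fixed departure from the KL divergence costs a power of the dimension. For $\beta<1$, and for rank one, every stationary point pays this cost. Two questions remain open. The first is whether the sharp bound for $\beta>1$ and $R\ge2$ also holds for all stationary points. The second is what the corresponding exponents are under other noise models, such as the compound Poisson and Gamma laws.
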